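# The exact order of the error of generalized greedy algorithms for the random multi-knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized greedy algorithm of Rinnooy Kan, Stougie and Vercellis packs items in order of profit per unit of weighted requirement. They showed that, for suitable fixed weights, its absolute error on $n$ random items is $o(n)$ with probability one. We determine the exact order of this error for three choices of the weights. We assume a fixed number $m\ge2$ of constraints, independent items with a common continuous positive density on the unit cube, and capacities proportional to $n$ for which all limiting dual multipliers are positive. With the limiting multipliers as weights, the expected error has order $\sqrt n$, and no weights chosen independently of the instance give a smaller order. With the dual multipliers of the instance, it has order $n^{-1/(m+1)}$. With optimal weights, the error has order $(n\log^{m-1}n)^{-1/(m+1)}$ in probability.

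*Keywords.* Multi-knapsack problem, greedy heuristic, dual multipliers, probabilistic analysis, Poisson process.

## 1. Introduction

An instance of the multi-knapsack problem has $n$ items and $m$ resources. Item $j$ has profit $c_j\ge0$ and requirement vector $a_j\in\mathbb R_+^m$, and $b\in\mathbb R_+^m$ lists the capacities. The problem is

$$\max\Big\{\sum_{j=1}^n c_jx_j:\ \sum_{j=1}^n a_jx_j\le b,\ x\in\{0,1\}^n\Big\}.\tag{1}$$

We write $z^I$ for its value and $z^{LP}$ for the value of its LP-relaxation.

Rinnooy Kan, Stougie and Vercellis [10] attach a greedy algorithm to each nonzero weight vector $w\ge0$. It scans the items by decreasing ratio $c_j/(wa_j)$, where $wa_j$ is the inner product, and accepts every item that fits in the residual capacity. Ties may be broken by any rule. Let $z^G(w)$ be the resulting profit and $\Delta(w)=z^I-z^G(w)$ the error.

Three choices of $w$ appear in [10]: the optimal dual multipliers $\lambda_n$ of the relaxation, their limit $\lambda^*$ for random instances, and the optimal weights, which minimize $\Delta(w)$. The main probabilistic result, Theorem 5.4 of [10], is that $z^G(\lambda^*)/z^I\to1$ with probability one, that is, $\Delta(\lambda^*)=o(n)$. For the other two choices the error is bounded by $m\max_jc_j$, which is sharp in the worst case.

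The asymptotics of $z^I$ itself are described in [8,4]. For uniform data and fixed $m$, the gap $z^{LP}-z^I$ is $O(\log^2n/n)$ in probability, by Lueker [7] for $m=1$ and Dyer and Frieze [3] in general; see [1] for Gaussian data. These bounds use solutions that are not greedy. The work closest to ours is that of Calvin and Leung [2], who proved that $\sqrt n\,(z^{LP}-z^G)$ converges in distribution for $m=1$ and uniform data. For $m\ge2$ we know of no earlier result showing that $\Delta(w)$ tends to zero for any choice of weights.

We make the following assumptions throughout.

**(A1)** The number $m\ge2$ is fixed. The pairs $(a_j,c_j)$ are i.i.d. on $[0,1]^{m+1}$, with a density $f$ that is continuous and strictly positive on this closed cube.

**(A2)** $b=n\beta$, where $\beta=g(\lambda^*)$ for a vector $\lambda^*$ with positive coordinates, and $g(\lambda)=E[a_1\mathbf 1\{c_1>\lambda a_1\}]$.

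Assumption (A2) says that all limiting multipliers are positive. Uniform data with $\beta_1=\dots=\beta_m\in(0,1/2)$ are an example. Compared with [10], we allow profits to depend on requirements, but we require small items to be present and all constraints to bind. Under (A1) and (A2) we obtain the following exact orders.

| Weights | Order of the error | Sense | Theorems |
|---|---|---|---|
| $\lambda^*$ (best order among weights independent of the instance) | $\sqrt n$ | in mean and in probability | 5.3 |
| $\lambda_n$ | $n^{-1/(m+1)}$ | in mean and in probability | 4.1 |
| optimal | $\varepsilon_n:=(n\log^{m-1}n)^{-1/(m+1)}$ | in probability | 5.2, 6.2 |

The new difficulty for $m\ge2$ is that one resource may become nearly exhausted and block the use of the others. It is overcome by a restoring effect: among the items that fit, those encountered first tend to use more of the most plentiful resource. The logarithm in $\varepsilon_n$ arises because varying $w$ gives about $\log^{m-1}n$ essentially different useful scans.

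In Section 2 we relate the error to the LP-relaxation and pass to a Poisson model. Section 3 studies the residual capacities by the drift-function method (cf. [9]). The dual weights are analyzed in Section 4. Section 5 contains the lower bound for all weights and the analysis of fixed weights, and Section 6 the matching upper bound for optimal weights.

## 2. LP-relaxation and Poisson approximation

We write $|\cdot|$ for the $\ell_1$-norm, $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. For a set $X$ of items, $a(X)$ and $c(X)$ are its total requirement and profit. The positive constants $C$ (large) and $\kappa$ (small) depend only on $m,f,\beta$ and may change from line to line. We take $n$ large, and "whp" means with probability tending to one.

For $\lambda\ge0$ put

$$D(\lambda)=\lambda b+\sum_j(c_j-\lambda a_j)^+,\qquad \sigma(\lambda)=b-\sum_{j:\,c_j>\lambda a_j}a_j .$$

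Let $\lambda_n$ be a basic optimal dual solution, so that $z^{LP}=D(\lambda_n)=\min D$. As in [10], $z^{LP}-z^I\le m$. We will often use the standard identity (cf. [1,3])

$$D(\lambda)-c(X)=\lambda(b-a(X))+\sum_{j\in X}(\lambda a_j-c_j)^++\sum_{j\notin X}(c_j-\lambda a_j)^+ .\tag{2}$$

For $\lambda>0$ the Jacobian of $g$ is $-H(\lambda)$, where $H(\lambda)=\int aa^{\mathrm T}f(a,\lambda a)\,da$. This matrix is continuous in $\lambda$, is positive definite and has positive entries. Fix a closed cube $\Lambda$ centred at $\lambda^*$ in the open positive orthant. Fix also $\eta\in(0,1]$ such that $\lambda a\le1$ for $\lambda\in\Lambda$ and $a\in[0,\eta]^m$. Since $-g$ is the gradient of a convex function that is strongly convex on $\Lambda$,

$$(\beta-g(\lambda))(\lambda-\lambda^*)\ge\kappa|\lambda-\lambda^*|\min\{1,|\lambda-\lambda^*|\}\qquad(\lambda\ge0).\tag{3}$$

If $j$ is the first item rejected under weights $w$, we call $v=wc_j/(wa_j)$ the *threshold* of $w$. All items with $c>va$ are accepted before $j$. When $j$ is rejected, some coordinate of the residual capacity is less than 1. Put $\omega=\sqrt{\log n/n}$.

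**Lemma 2.1.** *For every $A>0$ there is an $\alpha>0$ such that the following hold with probability $1-O(n^{-2})$.*

(i) $|\lambda_n-\lambda^*|\le C\omega$.

(ii) *Every $w$ with $\Delta(w)\le\sqrt n$ has a threshold $v$, and $|v-\lambda^*|\le C\omega$.*

(iii) *For every $\lambda\in\Lambda$, at most $A\log n$ items satisfy $\lambda a\le c\le(\lambda+\alpha n^{-1}\log n\,\mathbf 1)a$.*

**Proof.** For a class of sets of finite Vapnik–Chervonenkis dimension, all empirical frequencies are within $C\omega$ of their probabilities, with probability $1-O(n^{-2})$ [11]. Apply this to intersections of two half-spaces, writing $a_{ij}=\int_0^1\mathbf 1\{a_{ij}>u\}du$. We obtain

$$\Big|b-\sum_ja_jx_j-n(\beta-g(\lambda))\Big|\le Cn\omega\tag{4}$$

for all $\lambda\ge0$ and all $x\in[0,1]^n$ with $x_j=1$ if $c_j>\lambda a_j$ and $x_j=0$ if $c_j<\lambda a_j$.

The slack $s\ge0$ of the optimal LP solution satisfies $\lambda_ns=0$, so $s(\lambda_n-\lambda^*)\le0$. Now (3) and (4) give (i).

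By (4) with $\lambda=0$, not all items fit, so thresholds exist. If $\Delta(w)\le\sqrt n$, then (2) at $\lambda_n$ bounds the final residual capacity by $C\sqrt n$. The items accepted after the first rejection use less than one unit of some resource $i$. At most $\sqrt n$ of them have $a_{ij}>n^{-1/2}$. With the required probability, only $C\sqrt n$ items in all have $a_{ij}\le n^{-1/2}$. Hence the residual capacity at the first rejection is at most $C\sqrt n$, and (3) and (4) give (ii).

For (iii), cover $\Lambda$ by $O(n^m)$ cubes of side $\alpha\log n/n$. All slabs belonging to one cube lie in a single region of probability at most $C\alpha\log n/n$. This region contains more than $A\log n$ items with probability at most $(eC\alpha/A)^{A\log n}$, which is below $n^{-m-2}$ for small $\alpha$. □

For $\lambda\in\Lambda$, the *height* of item $j$ is $h_j=h_j(\lambda)=1-c_j/(\lambda a_j)$. The algorithm with weights $\lambda$ scans the items by increasing height. For a feasible set $X$ containing all items of negative height, put $S_X(t)=b-a(\{j\in X:h_j\le t\})$. Then (2) becomes

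$$D(\lambda)-c(X)=\int_0^1\lambda S_X(t)\,dt.\tag{5}$$

In the *Poisson model*, the items form a Poisson process of intensity $nf$. In the coordinates $(a,t)$, with $t\in(0,1)$ the height, the intensity is $nq_t(a)$, where

$$q_t(a)=\lambda a\,f(a,(1-t)\lambda a),\qquad \kappa|a|\mathbf 1_{[0,\eta]^m}(a)\le q_t(a)\le C|a|\mathbf 1_{[0,1]^m}(a).\tag{6}$$

We use the Mecke formula [6]: if $\Pi$ is a Poisson process with diffuse intensity measure $\mu$ and $\psi\ge0$, then

$$E\sum_{I\subset\Pi,\,|I|=k}\psi(I,\Pi\setminus I)=\frac1{k!}\int E\,\psi(\{y_1,\dots,y_k\},\Pi)\,\mu^k(dy).$$

Let $\Pi_\lambda$ be the set of items with height in $(0,1/2]$. Let $s^0$ be the residual capacity after the algorithm with weights $\lambda_n$ has scanned the items of height at most zero. The next lemma transfers Poisson estimates to the original model.

**Lemma 2.2.** *Let $\varphi(\lambda,s,\Pi)\in[0,1]$ be measurable. Suppose that in the Poisson model $E\varphi(\lambda,s,\Pi_\lambda)\le\bar\varphi(s)$ for all $\lambda\in\Lambda$ and $s\in\mathbb R^m$. Then in the original model, up to additive terms $O(e^{-\kappa n})$:*

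(i) $n^m\int_\Lambda E\varphi(\lambda,\sigma(\lambda),\Pi_\lambda)\,d\lambda\le C\int\bar\varphi(s)\,ds$;

(ii) $E[\mathbf 1\{\lambda_n\in\Lambda\}\varphi(\lambda_n,s^0,\Pi_{\lambda_n})]\le C\int_{[0,m]^m}\bar\varphi(s)\,ds$;

(iii) $\Pr\{|\sigma(\lambda)|\le y\sqrt n\}\le Cy^m(1+\sqrt n|\lambda-\lambda^*|)^{-m-1}$ *for $\lambda\in\Lambda$ and $0<y\le1$.*

**Proof.** The region $Z=\{c<\lambda a/2\text{ for all }\lambda\in\Lambda\}$ has probability $p>0$. On configurations of $k$ items outside $Z$, the likelihood ratio of the original model to the Poisson model is

$$\Pr\{\mathrm{Poi}(np)=n-k\}/\Pr\{\mathrm{Poi}(n)=n\}\le C.$$

For nonnegative functions of the items outside $Z$, we may therefore work in the Poisson model. There $\sigma(\lambda)$ and $\Pi_\lambda$ are independent.

Split the process into two independent halves, and write $b-\sigma(\lambda)=Y'+Y''$ accordingly. Each half contains an independent Poisson number, of mean $\kappa n$, of items uniform on $[0,\eta/2]^m\times(1/2,1]$. These items have negative height. A sum of $k$ independent uniform vectors in a fixed cube has density $O(k^{-m/2})$. So, after removing events of probability $O(e^{-\kappa n})$, both $Y'$ and $Y''$ have densities at most $Cn^{-m/2}$.

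If $Y'+Y''$ deviates from its mean by $r$, one summand deviates from its own mean by at least $r/2$. Also $E|Y'-EY'|^{2m+2}\le Cn^{m+1}$. Hence, apart from a mass $O(e^{-\kappa n})$, the vector $\sigma(\lambda)$ has a density satisfying

$$p_\lambda(s)\le Cn^{-m/2}\big(1+|s-n(\beta-g(\lambda))|/\sqrt n\big)^{-m-1}.$$

With (3), this gives (iii). The map $g$ is injective on $\Lambda$, with Jacobian determinant bounded away from zero. A change of variables therefore gives $n^m\int_\Lambda p_\lambda(s)\,d\lambda\le C$ for every $s$, which proves (i).

If $\lambda_n\in\Lambda$, then almost surely exactly $m$ items have height zero. They form a set $I$ that determines $\lambda_n$. All LP constraints are tight, so $s^0=\sigma(\lambda_n)-a(I')\in[0,m]^m$ for some $I'\subset I$. Bound the left side of (ii) by summing over all $m$-sets $I$ whose hyperplane $c=\lambda a$ has $\lambda\in\Lambda$, and over all $I'\subset I$ with $\sigma(\lambda)-a(I')\in[0,m]^m$. This sum depends only on items outside $Z$. Apply the Mecke formula and substitute $c_j=\lambda a_j$ for $j\in I$. The Jacobian is bounded, so the estimate $n^m\int_\Lambda p_\lambda\,d\lambda\le C$ proves (ii). □

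For uniform data, the next lemma is a weak form of the theorem in [3]. We prove it because our density is general.

**Lemma 2.3.** *Whp, $z^{LP}-z^I\le Cn^{-1/2}$.*

**Proof.** Fix an integer $r>m/\eta$ and a vector $s\in(0,m]^m$. In the Poisson model, let $W$ count the sets of $r$ items with heights in $(0,n^{-1/2}]$ and total requirement in $s-[0,n^{-1/2}]^m$. By (6), $EW\ge\kappa_sn^{(r-m)/2}$ for large $n$, with $\kappa_s>0$. Pairs of sets sharing $i$ items, $1\le i<r$, contribute $O(n^{r-m-i/2})$ to the variance. Thus $\operatorname{Var}W\le EW+Cn^{r-m-1/2}$, and $\Pr\{W=0\}\to0$ uniformly in $\lambda$.

By Lemma 2.2(ii) and dominated convergence, such a set exists whp for $\lambda_n$ and $s^0$. Add it to the items accepted at heights at most zero, and apply (2). □

## 3. Evolution of the residual capacities

This section concerns the Poisson model. Start at some height with residual capacity $s>0$, and scan the items by increasing height, accepting those that fit. The residual capacity $S(t)$, where $t$ is the height elapsed since the start, is a Markov jump process. We call it the *residual process* with parameter $\lambda$. Our estimates are uniform in $\lambda\in\Lambda$ and in the starting height, as long as all heights are below 1.

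Put $\hat s_i=\min\{s_i,1\}$ and $R(s)=|\hat s|\prod_i\hat s_i$. The bounds (6) imply the following for a jump from $s$ at any height.

- The jump rate lies between $\kappa nR(s)$ and $CnR(s)$. In particular, it is at most $Cn\min_is_i$.
- The accepted vector $a$ has a density at most $C$ times the uniform density on the box $[0,\hat s]$.
- With probability at least $\kappa$, we have $a\ge\eta\hat s/2$. Hence there is a constant $\rho_0<1$ such that the new state $s'$ satisfies $Es_i'\le\rho_0s_i$ whenever $s_i\le1$.

**Lemma 3.1.** (i) *If $s_i\le1$, the expected sum of $S_i(t-)$ over all jumps is at most $Cs_i$. The probability of more than $k$ jumps in $[0,T]$ is then at most $CnT\rho_0^k$.*

(ii) *If $|s|>4\varepsilon$ and $T\ge1/4$, then $\Pr\{\int_0^T|S|\,dt\le\varepsilon\}\le Cn\varepsilon^{m+1}$.*

**Proof.** Let $Y_k$ be the $i$th coordinate after the $k$th jump, or zero if there is no such jump. Then $EY_k\le\rho_0^ks_i$, and the next jump has rate at most $CnY_k$. This gives (i).

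The event in (ii) forces a jump into the set $\{|y|\le4\varepsilon\}$ before $\int|S|\,dt$ exceeds $\varepsilon$. By (6), such jumps have rate at most $Cn\varepsilon^m|S(t)|$. Their expected number up to that moment is at most $Cn\varepsilon^{m+1}$. □

The next lemma expresses the restoring effect. Write $P(s)=\prod_is_i$.

**Lemma 3.2.** *There are constants $\gamma\in(\frac1{m+1},\frac1m)$, $B\ge1$ and $\rho<1$, and a function $U$ within constant factors of $e^{B|s|}|s|^{1-\gamma}P(s)^{-\gamma}$, with the following property. Put $\nu=(m+1)\gamma-1>0$. The state $s'$ after a jump from $s$, at any height, satisfies*

$$EU(s')\le\rho U(s)+C|s|^{-\nu}\mathbf 1\{|s|\le\eta\}.$$

**Proof.** For a nonempty set $J\subset\{1,\dots,m\}$ of size $k$, let $G_J$ be the geometric mean of the $s_i$ with $i\in J$. Put $F_J=G_J^{1-\gamma}P^{-\gamma}$. In this monomial, $s_i$ has exponent $\psi=(1-\gamma)/k-\gamma$ if $i\in J$, and exponent $-\gamma$ otherwise.

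As $|s|\to0$, the ratio of the jump density to the probability density proportional to $\lambda a$ on $[0,s]$ tends uniformly to one, by the continuity of $f$. Under the latter law, an index $i$ is drawn with probability $\lambda_is_i/(\lambda s)$. The ratios $s_l'/s_l$ are then independent, with density $2(1-\xi)$ on $[0,1]$ for $l=i$ and uniform otherwise. With $p_J=\sum_{i\in J}\lambda_is_i/(\lambda s)$, this law gives

$$\frac{EF_J(s')}{F_J(s)}=(1+\psi)^{-k}(1-\gamma)^{k-m}\Big(\frac{p_J}{1+\psi/2}+\frac{1-p_J}{1-\gamma/2}\Big).\tag{7}$$

We claim that the right side is less than one if $k<m$, $p_J=1$ and $\gamma=1/(m+1)$. With $x=1/k$ and $y=1/m$, it then equals

$$\frac{(1+y)^{1/y}}{(1+x)^{1/x}}\cdot\frac{2+2y}{2+x+y}.$$

Its logarithm is

$$\int_y^x\Big(\frac{\log(1+u)-u/(1+u)}{u^2}-\frac1{2+u+y}\Big)du .$$

The inequality $\log z\le(z-z^{-1})/2$ for $z\ge1$ bounds the first fraction by $1/(2+2u)$. So the integrand is negative for $u>y$, which proves the claim.

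Fix $\gamma$ slightly larger than $1/(m+1)$. By continuity there are $\rho_1<1$, $\delta_1>0$ and $\eta_1\le\eta$ such that the true jump law has the following properties for $|s|\le\eta_1$. We have $EF_J(s')\le CF_J(s)$ for all $J$. We have $EF_J(s')\le\rho_1F_J(s)$ if $|J|<m$ and $p_J\ge1-\delta_1$.

Let $V=\sum_JM^{|J|}F_J$, where $M$ is a large constant. If $p_J<1-\delta_1$, then some $i\notin J$ has $s_i\ge\kappa|s|\ge\kappa G_J$, so that $F_{J\cup\{i\}}\ge\kappa F_J$. The term of $V$ indexed by such a $J$ is thus at most $V/(\kappa M)$, with $\kappa$ independent of $M$. The full set has $F_J=P^{-\nu/m}$. For $M$ large we conclude that

$$EV(s')\le\rho_2V(s)+CP(s)^{-\nu/m}\qquad(|s|\le\eta_1),$$

with $\rho_2<1$. The singleton terms and the bound $G_J\le|s|$ show that $V$ is within constant factors of $|s|^{1-\gamma}P^{-\gamma}$. Hence the additive term is at most $(1-\rho_2)V/2$ unless $P\ge\kappa|s|^m$, in which case it is at most $C|s|^{-\nu}$. This proves the assertion for $U=e^{B|s|}V$ and $|s|\le\eta_1$, for any fixed $B$.

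Now let $|s|>\eta_1$. We have $V(s')/V(s)\le\prod_i(s_i/s_i')^\gamma$. This product has a bounded second moment, by the density bound and $2\gamma<1$. The density bound also gives $Ee^{-2B|a|}\le C/B$. For large $B$, the Cauchy–Schwarz inequality yields $EU(s')\le U(s)/2$. □

We now show that the natural scale of $S(T)$ is $\chi(T)=(nT)^{-1/(m+1)}$.

**Lemma 3.3.** *Let $\chi=\chi(T)$ and $K=1+\chi^\nu U(s)$. Then, for all $\delta>0$,*

$$EU(S(T))\le CK\chi^{-\nu},\qquad E\int_0^T|S|\,dt\le CKT\chi,\qquad \Pr\{\min_iS_i(T)\le\delta\chi\}\le CK\delta^\nu .$$

**Proof.** Sum the additive term of Lemma 3.2 over the jumps in $[0,T]$. When $|S|\le\eta$, a jump reduces $|S|$ by the factor $1-\eta/2$ with probability at least $\kappa$. So each dyadic range of $|S|$ sees $O(1)$ jumps in expectation, and the states with $|S|\ge\chi$ contribute at most $C\chi^{-\nu}$. Since $R(s)\le|s|^{m+1}$, the other states contribute at most $CnT\chi^{m+1-\nu}=C\chi^{-\nu}$.

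Summing the drift inequality over the jumps up to $t\le T$ therefore gives

$$EU(S(t))+\kappa nE\int_0^tR(S)U(S)\,du\le U(s)+C\chi^{-\nu}\le CK\chi^{-\nu}.\tag{8}$$

(Stop first at the $k$th jump and let $k\to\infty$.) This proves the first bound.

From $R(s)\ge|s|P(s)e^{-2|s|}$ and $B\ge2\gamma$ we obtain

$$U(s)(1+nTR(s))\ge U(s)(nTR(s))^\gamma\ge\kappa|s|\chi^{-1-\nu}.$$

Integrating along the path and using (8) gives the second bound.

Finally, $P(s)\le|s|^{m-1}\min_is_i$ and $\gamma<1/m$ imply $U(s)\ge\kappa(\min_is_i)^{-\nu}$. Markov's inequality gives the third bound. □

## 4. Error analysis for the dual weights

**Theorem 4.1.** *Under* (A1) *and* (A2),

$$\kappa n^{-1/(m+1)}\le E\Delta(\lambda_n)\le Cn^{-1/(m+1)}$$

*for large $n$. Moreover, for every $\delta>0$,*

$$\limsup_{n\to\infty}\Pr\{\Delta(\lambda_n)\le\delta n^{-1/(m+1)}\}\le C\delta^{m+1}.$$

**Proof.** The event $\lambda_n\notin\Lambda$ contributes $O(1/n)$ to the expectation. Otherwise the algorithm accepts all items of negative height, because they belong to the optimal LP solution. Its residual capacity $S$ is nonincreasing and starts from $s^0\in[0,m]^m$. By (5),

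$$\kappa\int_0^{1/2}|S|\,dt\le z^{LP}-z^G(\lambda_n)\le C\int_0^{1/2}|S|\,dt .$$

Apply Lemma 2.2(ii) with $\varphi=m^{-2}\int_0^{1/2}|S|\,dt$ for $s\in[0,m]^m$. Lemma 3.3 allows us to take $\bar\varphi(s)=Cn^{-1/(m+1)}(1+U(s))$. Since $\gamma<1$, the function $U$ is integrable on $[0,m]^m$. This proves the upper bound.

Outside an event of probability $o(1)$, Lemma 2.3 shows that $\Delta(\lambda_n)\le\delta n^{-1/(m+1)}$ implies $\int_0^{1/2}|S|\,dt\le\varepsilon$, where $\varepsilon=C\delta n^{-1/(m+1)}$. By Lemmas 3.1(ii) and 2.2(ii), this has probability at most $C(n\varepsilon^{m+1}+\varepsilon^m)+o(1)$. The last assertion follows, and a small fixed $\delta$ gives the lower bound on the mean. □

## 5. Lower bounds and fixed weights

A small change of $w$ may exchange two items and alter all later decisions. To treat all weights at once, we count the scans that are greedy up to a small tolerance.

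Let $w$ have threshold $v$ with $|v-\lambda^*|\le C\omega$, let $X$ be its greedy solution, and let $\lambda\in v+[0,1/n]^m$. Heights and $S_X$ refer to $\lambda$. All items of negative height lie in $X$. With $\theta=C/n$ we have $(1-\theta)\lambda\le v$, and

$$h_j(v)\le h_j(\lambda)\le h_j(v)+\theta\quad\text{whenever }h_j(\lambda)\ge0.\tag{9}$$

Put $k_0=C\log n$, with a sufficiently large constant.

**Lemma 5.1.** *Let $0\le\varepsilon\le1$. Outside an event of probability at most $Cn\varepsilon^{m+1}\log^{m-1}n+C\varepsilon^m+o(1)$, every $w$ with $\Delta(w)\le\sqrt n$ admits a $\lambda\in v+[0,1/n]^m$ such that:*

(i) *$S_X$ has at most $k_0$ jumps in $(\theta,1/2]$;*

(ii) *$|S_X(\theta)|>2mk_0$ or $\int_\theta^{1/2}|S_X|\,dt>\varepsilon$.*

**Proof.** Call $X'\subset\Pi_\lambda$ *$\theta$-greedy for $s$* if two conditions hold. First, its path $S(t)=s-a(\{j\in X':h_j\le t\})$ is nonnegative. Second, no $j\in\Pi_\lambda\setminus X'$ with $h_j\le1/2-\theta$ satisfies $a_j\le S(h_j+\theta)$.

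By (9), the residual capacity under $w$ is at least $S_X(h_j+\theta)$ when an item $j\in\Pi_\lambda$ is scanned. For almost every $\lambda$ no item has height zero, and then $X\cap\Pi_\lambda$ is $\theta$-greedy for $\sigma(\lambda)$. Similarly, the residual capacity at the first rejection is at least $S_X(\theta)$, so $\min_iS_X(\theta)_i<1$.

Let $\mathcal A$ be the set of paths with $0\le S(\theta)\le b$ and $\min_iS_i(\theta)<1$ that violate (i) or (ii). Let $\varphi(\lambda,s,\Pi_\lambda)$ indicate that some $\theta$-greedy set for $s$ has its path in $\mathcal A$. If Lemma 2.1 applies and our conclusion fails, then $n^m\int_\Lambda\varphi(\lambda,\sigma(\lambda),\Pi_\lambda)\,d\lambda\ge1$. By Lemma 2.2(i), it suffices to bound $\int\bar\varphi$.

By the Mecke formula, the expected number of $\theta$-greedy sets with path in $\mathcal A$ is

$$\sum_{k\ge0}\int\mathbf 1\{S\ge0,\ S\in\mathcal A\}\exp\Big(-n\int_0^{1/2-\theta}\!\!\int_{a\le S(t+\theta)}q_t(a)\,da\,dt\Big)\prod_{l=1}^knq_{t_l}(a_l)\,da_l\,dt_l ,$$

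where the integral is over $0<t_1<\dots<t_k\le1/2$. If $\theta$ is replaced by zero in the exponent, this becomes the probability that the residual process has its path in $\mathcal A$. For fixed $a$, the set $\{t:a\le S(t)\}$ is an initial interval, and the shift shortens it by at most $\theta$. The exponents therefore differ by at most $Cn\theta=O(1)$. Hence $E\varphi\le C\Pr\{S\in\mathcal A\}$ for the residual process started at $s$.

By Lemma 3.1, $\Pr\{S\in\mathcal A\mid S(\theta)=y\}$ is at most

$$\pi(y)=\mathbf 1\{0\le y\le b,\ \min_iy_i<1\}\big(Cn\rho_0^{k_0}+Cn\varepsilon^{m+1}\mathbf 1\{|y|\le2mk_0\}+\mathbf 1\{|y|\le4\varepsilon\}\big).$$

The state $S(\theta)$ is $s$ minus the requirement of some set of items with heights in $(0,\theta]$. Summing over these sets, we may take

$$\bar\varphi(s)=C\sum_{k\ge0}\frac{(Cn\theta)^k}{k!}\int_{[0,1]^{mk}}\pi(s-a_1-\dots-a_k)\,da_1\cdots da_k .$$

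Thus $\int\bar\varphi\le C\int\pi$. The set $\{y\ge0:\min_iy_i<1,\ |y|\le2mk_0\}$ has volume $O(\log^{m-1}n)$, and $n^{m+1}\rho_0^{k_0}\to0$. The stated bound follows. □

On the event of Lemma 2.1 we have $\lambda_n\ge(1-t_1)\lambda$, where $t_1=C\omega\ge\theta$. Hence $\lambda_na_j-c_j\ge(h_j-t_1)\lambda a_j$, and (2) at $\lambda_n$ gives

$$z^{LP}-z^G(w)\ge(1-t_1)\lambda S_X(1)+\sum_{j\in X}(h_j-t_1)^+\lambda a_j=\int_{t_1}^1\lambda S_X(t)\,dt.\tag{10}$$

**Theorem 5.2.** *Under* (A1) *and* (A2), *for every $\delta>0$,*

$$\limsup_{n\to\infty}\Pr\{\min_w\Delta(w)\le\delta\varepsilon_n\}\le C\delta^{m+1}.$$

**Proof.** Suppose that $\Delta(w)\le\delta\varepsilon_n$ and that the conclusions of Lemmas 2.1 and 2.3 hold. Since $m\ge2$, we have $n^{-1/2}=o(\varepsilon_n)$. So (10) yields $\int_{t_1}^{1/2}|S_X|\,dt\le C\delta\varepsilon_n$ and $|S_X(1/2)|\le1$.

If (i) of Lemma 5.1 holds, then $|S_X(\theta)|\le2mk_0$ and $\int_\theta^{t_1}|S_X|\,dt\le2mk_0t_1=o(\varepsilon_n)$. Thus (ii) fails for $\varepsilon=C\delta\varepsilon_n$, and we are in the exceptional event of that lemma. Its probability is at most $C\delta^{m+1}+o(1)$. □

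We turn to weights that do not depend on the instance. The upper bound below is the Hoeffding argument of [10], carried out at a finer scale.

**Theorem 5.3.** *Under* (A1) *and* (A2), *we have $E\Delta(\lambda^*)\le C\sqrt n$, and $\Delta(\lambda^*)=O(\sqrt{n\log n})$ with probability one. Conversely, every deterministic sequence of weights $w_n$ satisfies, for every $\delta>0$,*

$$\limsup_{n\to\infty}\Pr\{\Delta(w_n)\le\delta\sqrt n\}\le C\delta^{m-1}.$$

**Proof.** Let $\lambda=(1+t)\lambda^*\in\Lambda$ with $t>0$. Since $H$ has positive entries, $E\sigma(\lambda)\in[\kappa nt,Cnt]^m$. By Hoeffding's inequality [5], $\sigma(\lambda)\in[0,Cnt]^m$ except with probability $2me^{-\kappa nt^2}$. In that case the algorithm with weights $\lambda^*$ accepts all items with $c>\lambda a$, and (2) gives $\Delta(\lambda^*)\le\lambda\sigma(\lambda)\le Cnt$. Integration, using $\Delta\le n$, gives the first assertion. The Borel–Cantelli lemma gives the second.

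For the converse we may take $\delta$ small and $|w_n|=1$. Suppose that $\Delta(w_n)\le\delta\sqrt n$. Outside an event of probability $o(1)$, Lemma 5.1 with $\varepsilon=0$ and (10) give

$$|S_X(\theta)|\le|S_X(1/2)|+mk_0\le C\delta\sqrt n .$$

Let $\mu$ be the first point beyond $v$ in the grid $\{k\delta n^{-1/2}w_n:k\in\mathbb N\}$. The vectors $\sigma(\mu)$ and $S_X(\theta)$ differ only through items with $(1-\theta)\lambda a\le c\le\mu a$. Repeated use of Lemma 2.1(iii) bounds their number by $C\delta\sqrt n$. Hence $|\sigma(\mu)|\le C\delta\sqrt n$ at some grid point in $\Lambda$. By Lemma 2.2(iii), the probability of this is at most

$$o(1)+C\delta^m\sum_\mu(1+\sqrt n|\mu-\lambda^*|)^{-m-1}\le o(1)+C\delta^{m-1}.\qquad\square$$

## 6. Error analysis for the optimal weights

To match Theorem 5.2, we construct about $\log^{m-1}n$ scans with different residual capacities. We then show that one of them meets an item that almost exactly fills what remains.

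Fix $\delta\in(0,1)$; the constants $C_\delta$ and $\kappa_\delta$ may depend on it. Put $\ell=A\log n$, where $A=\nu/(4m(m+1)B)$. We first work in the Poisson model, with a fixed $\lambda$ satisfying $|\lambda-\lambda^*|\le C\omega$. We suppose that the items of negative height leave a given residual capacity $s\in[\delta\ell,\ell]^m$. All estimates are uniform in $\lambda$ and $s$.

Let $\ell'=\lfloor\kappa\delta\ell\rfloor$ and $N=(\ell')^{m-1}$. Consider the $N$ weight vectors

$$w^u=\lambda-u/n,\qquad u\in\{1,\dots,\ell'\}^{m-1}\times\{0\}.$$

With $\theta'=C\log n/n$, items of positive height satisfy $h_j(w^u)\le h_j(\lambda)\le h_j(w^u)+\theta'$. Put $t_0=(\log n)^{(m+2)^2}/n$.

*Scan $u$* processes the items of positive height in the order given by $w^u$, starting from $s$. Let $X^u$ be the set it accepts up to $w^u$-height $t_0-\theta'$, and let $y^u=s-a(X^u)$. These depend only on the items of height at most $t_0$. Let $S^u$ be the residual process with parameter $\lambda$, started from $y^u$ at height $t_0$. All the $S^u$ are driven by the same items.

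**Lemma 6.1.** *With probability at least $1-\delta-o(1)$, the following hold.*

(i) *For every $u$, the greedy solution for $w^u$ contains the items of negative height, the set $X^u$, and the items accepted by $S^u$ up to height $1/4$.*

(ii) *$U(y^u)\le n^{\nu/(2m+2)}$ for every $u$.*

(iii) *At most $C_\delta N$ pairs $(u,u')$ satisfy $\|y^u-y^{u'}\|\le n^{-1/(m+1)}$.*

**Proof.** For $\kappa$ small in the definition of $\ell'$, the expected number of items with $(\lambda-\ell'\mathbf 1/n)a\le c<\lambda a$ is at most $\delta\ell/4$. So whp there are at most $\delta\ell/2$ of them. In that case the greedy algorithm for $w^u$ accepts all items of negative $w^u$-height and agrees with scan $u$. It leaves a residual capacity $s^u\in[\delta\ell/2,\ell]^m$.

Given such an $s^u$, the rest of scan $u$ is a residual process with parameter $w^u$. We prove four properties, each failing with probability $o(1/N)$. Whp they then hold for all $u$.

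(a) *The bound in* (ii) *holds.* We have $U(s^u)\le C_\delta n^{\nu/(4m+4)}$. By Lemma 3.3, a bound of the same form holds for $EU(y^u)$. Now use Markov's inequality.

(b) *The first rejection occurs by $w^u$-height $t_0/2$, and $\min_iy^u_i<\zeta:=(\log n)^{-m-1}$.* The number of items with $a\in[\zeta/2,\zeta]^m$ and $w^u$-height in $(0,t_0/2]$ is Poisson, with mean at least $\kappa(\log n)^{2m+3}$. At most $2\ell/\zeta=O((\log n)^{m+2})$ of them can be accepted. So one of them is rejected, except with probability $O(1/n)$.

(c) *At most $k_1=C\log\log n$ items of $X^u$ are accepted after the first rejection.* This follows from Lemma 3.1(i), applied at that rejection.

(d) *No item of $w^u$-height in $(t_0-\theta',t_0]$ fits in $y^u$. Moreover, when $S^u$ accepts an item at a height $t\le1/4$, no other item of height in $(t,t+\theta']$ fits in the capacity available just before.* On the event in (b), Lemma 3.1(i) bounds the expected number of violations by $Cn\theta'\zeta=O(\log^{-m}n)$.

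Property (d) implies (i), by induction on the accepted items. Indeed, each procedure next accepts the first unaccepted item, in its own order, that fits in the current capacity. No such item has height at most $t_0$. The first one in the order of $\lambda$ precedes all others by more than $\theta'$, so it is also first in the order of $w^u$.

For (iii), we first show that few of the sets $X^u$ coincide. Let $v^u$ be the threshold of scan $u$. Comparing the ratios $v_i/v_m$ gives

$$d:=\|v^u-v^{u'}\|\ge\kappa\|u-u'\|/n .$$

After possibly exchanging $u$ and $u'$, assume that $v^{u'}_i-v^u_i=d$. Consider the items satisfying

$$a_i\in[\tfrac\eta2,\eta],\qquad a_l\in[\tfrac\eta{8m},\tfrac\eta{4m}]\ \ (l\ne i),\qquad v^{u'}a-\kappa\|u-u'\|/n<c<v^{u'}a .$$

For these items $(v^{u'}-v^u)a\ge d\eta/4$. If $\kappa$ is small enough, they satisfy $c>v^ua$ and so belong to $X^u$.

If $X^u=X^{u'}$, scan $u'$ accepts all of them after its first rejection. There are then at most $8m/\eta$ of them. By the strong Markov property at that rejection, their number is Poisson with mean at least $\kappa\|u-u'\|$. Sum over $i$ and the two orders of $u,u'$. On the preceding good events, the equality $X^u=X^{u'}$ thus has probability at most $Ce^{-\kappa\|u-u'\|}$. By Markov's inequality, there are at most $CN/\delta$ such pairs, except with probability $\delta+o(1)$.

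It remains to separate distinct sets. Condition on the points $p_j=a_j/c_j$ of the items with heights in $(0,t_0]$. Whp there are at most $Cnt_0$ such points. By (b) and (c), each $X^u$ consists of the points in a half-space and at most $k_1$ others. This family of sets is determined by the $p_j$, and it has $\exp(O((\log\log n)^2))=n^{o(1)}$ members.

Given the points, the $c_j$ are independent, with densities proportional to $c^mf(cp_j,c)$. Since $\lambda p_j\in[1,2]$, these densities are bounded and $|p_j|\ge\kappa$. For distinct members $X,X'$ of the family, the difference $|a(X)|-|a(X')|=\sum\pm c_j|p_j|$ therefore has a bounded density. By the union bound, whp all these differences exceed $mn^{-1/(m+1)}$ in absolute value. This proves (iii). □

We can now complete the analysis of the optimal weights.

**Theorem 6.2.** *Under* (A1) *and* (A2),

$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr\{\min_w\Delta(w)>K\varepsilon_n\}=0 .$$

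*Hence, by Theorem 5.2, the least error of any generalized greedy algorithm has exact order $(n\log^{m-1}n)^{-1/(m+1)}$ in probability.*

**Proof.** We remain in the Poisson model. Condition on items of height at most $t_0$ for which (ii) and (iii) of Lemma 6.1 hold. Measure the time $\tau$ from $t_0$. Put $\tau_0=N^{-1/m}$, and consider $\tau\in[\tau_0,Q\tau_0]$, where the constant $Q$ will be chosen below. Write $\chi=\chi(\tau)$ and $r=N^{-1/m}\chi$. Then

$$r\le\tau_0\chi(\tau_0)=(nN)^{-1/(m+1)},\qquad U(y^u)\le\chi^{-\nu}.$$

Call $u$ *usable* at $\tau$ if $\int_0^\tau|S^u|\,dt\le M\tau\chi$ and $\min_iS^u_i(\tau)\ge\chi/M$. By Lemma 3.3, we can choose $M=M(\delta)$ so that each $u$ is usable with probability at least $1-\delta/4$.

Call $u,u'$ *close* at $\tau$ if $\|S^u(\tau)-S^{u'}(\tau)\|\le r$. Fix $\tau$, and take a pair with $\|y^u-y^{u'}\|>r$. For it to be close at $\tau$, its difference must jump into $[-r,r]^m$. Such a jump requires an item accepted by exactly one of the two processes. The requirement of this item must lie in one of two cubes of side $2r$ determined by the current states. By (6) and Lemma 3.3, the probability of such a jump is at most

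$$Cnr^mE\int_0^\tau(|S^u|+|S^{u'}|)\,dt\le Cnr^m\tau\chi=C/N .$$

The expected number of close pairs is therefore at most $C_\delta N$.

With probability at least $1-\delta$, there are thus at least $N/2$ usable indices and at most $C_\delta N$ close pairs. A graph with $N'$ vertices and average degree $\bar d$ has an independent set of size at least $N'/(\bar d+1)$, by Turán's theorem. So there are then $\kappa_\delta N$ usable indices, no two of them close. We call $\tau$ *good* when such indices exist.

A *hit* is the arrival at time $\tau$ of an item with $a\in S^u(\tau-)-[0,r]^m$, for some $u$ that is usable just before $\tau$. For usable $u$ we have $|S^u(\tau)|\le M\chi\to0$. Also $r/\chi\to0$, so the corresponding cube lies in $[\chi/(2M),\eta]^m$. At a good time, $\kappa_\delta N$ of these cubes are disjoint. By (6), hits then occur at rate at least

$$\kappa_\delta Nnr^m\chi=\kappa_\delta/\tau .$$

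By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta$ the good times carry at least half of the measure $d\tau/\tau$ on $[\tau_0,Q\tau_0]$. The integrated hit rate is then at least $\frac12\kappa_\delta\log Q$. On the other hand, the rate integrated up to the first hit has expectation at most one. For $Q=Q(\delta)$ large, a hit therefore occurs with probability at least $1-3\delta$.

Suppose that $u$ is hit at time $\tau$. Let $X$ consist of the items of negative height, the set $X^u$, and the items accepted by $S^u$ up to and including the hit. By (2),

$$D(\lambda)-c(X)\le Cr+Ct_0\ell+\int_0^\tau\lambda S^u\,dt\le C_\delta(nN)^{-1/(m+1)}\le C_\delta\varepsilon_n .$$

If Lemma 6.1(i) holds, the greedy solution for $w^u$ contains $X$. Since $z^I\le D(\lambda)$, we then have $\Delta(w^u)\le C_\delta\varepsilon_n$.

Call *success* the joint occurrence of a hit and of the good events in the proof of Lemma 6.1. Success is determined by $\lambda$, $s$ and $\Pi_\lambda$. Its probability is at least $1-4\delta-o(1)$.

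We return to the original model. Let $\varphi$ indicate that $|\lambda-\lambda^*|\le C\omega$, that $s\in[0,\ell]^m$, and that either $\min_is_i<\delta\ell$ or there is no success. We may take $\bar\varphi$ with

$$\int\bar\varphi\le(m\delta+4\delta+o(1))\,\ell^m .$$

Apply Lemma 2.1 with $A/2$ in place of $A$, and recall that $\sigma(\lambda_n)\in[0,m]^m$ when $\lambda_n\in\Lambda$. Whp, every $\lambda$ in the cube $\lambda_n+[0,\alpha\log n/n]^m$ satisfies $|\lambda-\lambda^*|\le C\omega$ and $\sigma(\lambda)\in[0,\ell]^m$. If also $\min_w\Delta(w)>C_\delta\varepsilon_n$, then $\varphi(\lambda,\sigma(\lambda),\Pi_\lambda)=1$ almost everywhere on this cube. Markov's inequality and Lemma 2.2(i) give

$$\Pr\{\min_w\Delta(w)>C_\delta\varepsilon_n\}\le o(1)+C(\log n)^{-m}\int\bar\varphi\le C\delta+o(1).$$

Here $C$ does not depend on $\delta$, and the theorem follows. □

We have not determined the order of $E\min_w\Delta(w)$, which by Theorems 4.1 and 5.2 lies between $\kappa\varepsilon_n$ and $Cn^{-1/(m+1)}$. The case in which some coordinates of $\lambda^*$ vanish also remains open.
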